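# The Incremental Multi-View Information Bottleneck Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental update form of the multi-view information bottleneck encodes conditionally independent views one at a time, in a fixed order. It was proposed as a cheaper substitute for encoding the views jointly. We show that it is the harder of the two to optimize in the worst case, unless PSPACE = MA. Fix any rational trade-off parameter in $(0,1)$, and let the numbers of views and labels grow. Approximating the optimal incremental Lagrangian within any additive constant is PSPACE-complete, already for binary views. Deciding whether any incremental encoder beats the constant encoder is PSPACE-hard, even for binary views that are mutually independent. In contrast, the joint-view problem at inverse-polynomial accuracy lies in promise-MA, although the joint observation takes exponentially many values. Near-optimal joint-view encoders always have descriptions of polynomial size, while near-optimal incremental encoders cannot always have circuits of polynomial size unless PSPACE = MA.

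## I. Introduction

In multi-view learning, several observations of one target are compressed into a representation from which the target is predicted. The information bottleneck (IB) [2] scores such a representation by its relevance to the target minus a multiple of its rate. The best score is obtained by merging the $V$ views into a joint view, but the alphabet of the joint view is exponential in $V$.

Huang, El Gamal and El Gamal [1] respond to this difficulty by restricting the encoder. In their *incremental update form*, each view is encoded in turn, with the earlier representations as side information. Their solver fixes the encoders one after another, and its number of variables is $O(|\mathcal X||\mathcal Z|^V)$, compared with $O(|\mathcal X|^V|\mathcal Z|)$ for the joint view. This leaves two questions. Can a better solver approach the optimum of the incremental form in polynomial time? Failing that, can the remaining exponential be removed by a compact parametrization of the encoders, such as a neural network?

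Most of the literature concerns achievable regions. Encoders that do not hear each other are treated in [3], [4]. For two views, the incremental form describes the sum rate of the one-round cooperative problem solved in [5]. On the computational side, the strongest lower bound we know is due to Bruno and Vaccaro [6]. They prove that the single-view IB Lagrangian, at any fixed rational trade-off parameter in $(0,1)$, is NP-hard to approximate within an inverse-polynomial additive error. Their bound passes to both the incremental and the joint-view form, so it does not distinguish them. It also needs a view with a large alphabet.

Stronger bounds are known for other sequential problems. Planning observations in polytrees is $\mathrm{NP}^{\mathrm{PP}}$-hard [7], and finite-horizon partially observed Markov decision problems are PSPACE-complete [8]. The latter reduction designs the transitions, actions and rewards. In the incremental IB, the hidden state never changes, every channel is an admissible action, and the reward is a prescribed difference of mutual informations. Only the source can be designed.

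We answer both questions negatively, the first unless P = PSPACE and the second unless PSPACE = MA. The class MA is the analogue of NP with a randomized verifier, and PSPACE = MA would collapse the polynomial hierarchy. Both answers hold for binary views, every fixed rational trade-off parameter in $(0,1)$, and every constant additive error. We also place the joint-view problem, and the problem without side information, in promise-MA. Thus the incremental form is PSPACE-complete, while a larger and a smaller class of encoders both have short certificates. These are worst-case statements about global optima, with a prescribed order of views and a growing number of labels. They do not concern the local convergence analysis in [1].

Our reductions start from the theorem of Condon, Feigenbaum, Lund and Shor on games against chance [9], which has also been applied to online matching [10]. The idea of hiding a randomly chosen constraint from the controller comes from [8]. The new step is to make the IB objective itself enforce discrete moves and fair coins.

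## II. Multiview Information Bottleneck

A *source* consists of a prior $p(y)$ on $K$ labels and $V$ channels $p(x_i|y)$ with finite alphabets. As in [1], the views $X=(X_1,\dots,X_V)$ are conditionally independent given $Y$. An algorithm receives the prior and the $V$ channel matrices as explicit lists of rational numbers. Logarithms are natural, $h$ is the binary entropy function, and $a_+=\max\{a,0\}$.

Throughout, $\gamma\in(0,1)$ is a fixed rational number. The *gain* of a finite-valued representation $Z$, with $Y\to X\to Z$, is the negative of the Lagrangian in [1]:

$$
\Gamma(Z):=I(Y;Z)-\gamma I(X;Z).
$$

### A. Joint-View and Distributed Forms

Let $G_{\rm joint}$ be the supremum of $\Gamma$ over all encoders $p(z|x)$. Let $G_{\rm dist}$ be the supremum over product encoders $\prod_i p(z_i|x_i)$.

### B. Incremental Update Form

An incremental encoder has the form $p(z|x)=\prod_i p(z_i|x_i,z_{<i})$. By the chain rule,

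$$
\Gamma(Z)=\sum_{i=1}^V\big[I(Y;Z_i|Z_{<i})-\gamma I(X_i;Z_i|Z_{<i})\big]. \tag{1}
$$

This is $-\mathcal L_{\rm inc}$ in the notation of [1]. Its supremum $G_{\rm inc}$ satisfies

$$
0\le G_{\rm dist}\le G_{\rm inc}\le G_{\rm joint}\le(1-\gamma)\ln K. \tag{2}
$$

By the *myopic update* we mean the rule that chooses the $i$th encoder to maximize the $i$th term of (1), given the earlier encoders. This is the view-by-view scheme of [1] with each subproblem solved exactly.

For each form, the *$\Delta$-gap problem* is as follows. Given a source and a rational $\theta$, decide whether $G\ge\theta+\Delta$ or $G\le\theta$, under the promise that one of the two holds. An estimate of $G$ with error below $\Delta/2$ solves this problem.

## III. Main Results

**Theorem 1.** *For every rational $\gamma\in(0,1)$ and every constant $\Delta>0$, the $\Delta$-gap problem for $G_{\rm inc}$ is PSPACE-complete. It remains PSPACE-hard when all views are binary and every $p(x_i|y)$ lies in $\{0,\frac12,1\}$.*

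*Proof sketch.* The full proof is in Appendix E. We start from a game in which a player and a fair coin assign Boolean variables in order, and the player tries to satisfy a list of constraints.

The target contains one random constraint. Each variable has a view, which is a uniform bit if the variable occurs in that constraint and is constant otherwise. Describing these views loses gain. It can still pay, because it helps to predict which of the final views are worth describing.

We tune this indirect benefit so that a good encoder moves the posterior mean of each such uniform bit to $0$ or $\pm t$, where $t$ is a small constant. Choosing between $0$ and $\pm t$ is a move of the player. When only $\pm t$ is rewarded, the sign is a fair coin, since posterior means average to the prior mean. As $t$ is small, the transcript depends little on which constraint is hidden. The encoder must therefore play well against the whole list. ∎

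The proof also shows that, for any fixed $\eta\in(0,1)$, a polynomial-time estimate of $G_{\rm inc}$ with error $(\ln K)^{1-\eta}$ would put PSPACE in quasi-polynomial time. By (2), error $\ln K$ is trivial.

The incremental form is intended in [1] for views with little representation overlap. The next result applies to mutually independent views and excludes multiplicative guarantees.

**Theorem 2.** *For every rational $\gamma\in(0,1)$ there is a constant $c_\gamma$ such that it is PSPACE-hard to distinguish $G_{\rm inc}=0$ from $G_{\rm inc}\ge V^{-c_\gamma}$. This holds for sources with $K=O(V)$ labels whose views are binary and mutually independent, as well as conditionally independent given $Y$. The myopic update has gain $0$ on all the sources constructed.*

*Proof sketch.* We realize the same game with independent views and place one more view in front. Nothing later is profitable unless this view is almost certainly $+1$. We set the cost of learning that fact between the values of the game in the two cases. See Appendix F. ∎

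The two neighboring forms behave differently.

**Theorem 3.** *Fix a rational $\gamma\in(0,1)$, and let the integer $1/\Delta$ be part of the input, in unary. For arbitrary finite view alphabets:*

1. *the $\Delta$-gap problem for $G_{\rm inc}$ is in PSPACE;*
2. *the $\Delta$-gap problems for $G_{\rm joint}$ and $G_{\rm dist}$ are in promise-MA;*
3. *some joint-view encoder with at most $\lceil K^{1/\gamma}/\Delta\rceil$ letters, of the form*

$$
p(z|x)\propto\nu_z\prod_y\rho_z(y)^{p(y|x)/\gamma}, \tag{3}
$$

*has gain at least $G_{\rm joint}-\Delta$. Here $\nu$ and the $\rho_z$ are probability vectors, and $0^0=1$.*

The proof is in Appendix G. The form (3) is that of [2], and approximate alphabet bounds independent of $|\mathcal X|$ were given by Hirche and Winter [11]. We need a bound polynomial in $K$ at fixed $\gamma$, and obtain it by sampling in the manner of Maurey; compare [12] for mixture densities.

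Say that a Boolean circuit *describes* an incremental encoder if it maps $(i,z_{<i})$ to the rational matrix $p(z_i|x_i,z_{<i})$.

**Corollary 1.** *Fix a rational $\gamma\in(0,1)$ and a constant $\Delta>0$. Suppose that every source with binary views has an incremental encoder of gain at least $G_{\rm inc}-\Delta$, described by a circuit of size polynomial in the input length. Then PSPACE = MA.*

The corollary concerns the existence of the circuits, so it allows unlimited time for finding them.

## IV. A Numerical Example

The indirect benefit used in both reductions is already visible with two views. Let $X_1,X_2$ be independent uniform signs, and let $\gamma=1/2$. The target records which of three experiments was performed, together with its outcome:

- With probability $0.45$, read $X_1$, and read $X_2$ as well if $X_1=+1$.
- With probability $0.25$, read only $X_2$.
- With probability $0.30$, read nothing.

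There are six labels, and the views are independent given each label. By Lemma 1 below, one bit about $X_1$ carries $0.45$ bits of relevance. Without knowledge of $X_1$, one bit about $X_2$ carries $0.475$ bits. Both numbers are below $\gamma$, so the myopic update sends nothing.

Now send $X_1$, and send $X_2$ only when $X_1=+1$. The rate is $1.5$ bits and the relevance is $0.45\cdot1.5+0.25\cdot0.5=0.8$ bits, for a gain of $0.05$ bits. The first encoder accepts a loss so that the second can make a better decision.

## V. Conclusion

At every fixed rational trade-off parameter in $(0,1)$, approximating the incremental optimum within an additive constant is PSPACE-complete, while the joint-view problem is in promise-MA. Unless these classes coincide, the restriction to incremental encoders increases the worst-case difficulty of both computing the optimum and describing a near-optimal encoder. Our reductions use many labels and a prescribed order. We leave open the complexity of exact optimization for fixed $K$, and that of choosing the order together with the encoders.

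## Appendix A: Complexity Analysis

### A. Preliminaries

**Definition 1.** A *game* has $n$ ordered Boolean variables, each marked as a *decision* or a *coin*, and $M$ constraints. Each constraint is a Boolean function of $q$ distinct variables. Coins are independent and fair. A strategy sets each decision as a function of the preceding variables. The value $\operatorname{val}$ is the largest expected fraction of satisfied constraints.

**Fact 1** (Condon, Feigenbaum, Lund and Shor [9]). *There are absolute constants $q$ and $\alpha\in(0,1)$ such that distinguishing $\operatorname{val}=1$ from $\operatorname{val}\le1-\alpha$ is PSPACE-hard under polynomial-time many-one reductions.*

This is their theorem that PSPACE has random probabilistically checkable debate systems whose verifier uses $O(\log n)$ random bits and $O(1)$ queries. The variables are the bits of the debate, and each random string of the verifier gives one constraint. Unused variables can be added to make the arity exactly $q$. We take $\alpha$ rational.

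Any joint law of the variables in which each coin is fair given the preceding variables arises from a mixture of strategies. Under such a law, the expected satisfied fraction is at most $\operatorname{val}$.

**Definition 2.** A *tree source* has mutually independent views. A random decision tree $T$, independent of $X$ and with finitely many possible values, reads views adaptively and never reads one twice. The target $Y$ consists of $T$ and the leaf reached.

Given $Y$, the views that were read are fixed and the others keep their independent laws. Hence the views are also conditionally independent.

**Lemma 1.** *Consider a tree source and an incremental encoder. Given $Z_{\le i}$, the views are independent; view $j$ has law $p(x_j|Z_{\le j})$ if $j\le i$, and its prior law otherwise. Define the following functions of the history $z_{<i}$:*

$$
R_i=I(X_i;Z_i|Z_{<i}=z_{<i}),\qquad
\delta_i=\Pr(T\text{ reads }X_i\mid Z_{<i}=z_{<i}).
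$$

*Then*

$$
\Gamma(Z)=\sum_i\mathbb E\big[R_i(\delta_i-\gamma)\big]. \tag{4}
$$

*Proof.* See Appendix B. ∎

The divergence of a sign with mean $\tau$ from a uniform sign is

$$
\phi(\tau):=\ln2-h\Big(\frac{1+\tau}2\Big)=\sum_{k\ge1}\frac{\tau^{2k}}{2k(2k-1)}.
$$

The coefficients sum to $\ln 2$. Thus, for $|\tau|\le1$,

$$
\tau^2/2\le\phi(\tau)\le\min\{\tau^2,\ \tau^2/2+\tau^4\}. \tag{5}
$$

### B. From Games to Encoders

Fix a game. A *signal encoder* is a sequence of kernels $p(z_j|x_j,z_{<j})$ with $x_j\in\{-1,1\}$, for $j=1,\dots,n$. Write

$$
p(z_j|x_j,z_{<j})=\bar p_j(z_j|z_{<j})\,\big(1+x_j\tau_j(z_{\le j})\big),
$$

where $\bar p_j$ is the average of the two rows, and $\tau_j=0$ where $\bar p_j=0$. Then $|\tau_j|\le1$ and $\sum_{z_j}\bar p_j\tau_j=0$. If the input is a uniform sign independent of the past, $\tau_j$ is its posterior mean. For a scale $t>0$, put $s_j=\tau_j/t$.

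Fix $b\in\{0,1\}$. For a constraint $c$, let $P_c$ be the law of $Z_{\le n}$ whose $j$th transition is

$$
\bar p_j\quad\text{if }j\in c,\qquad\qquad \bar p_j\,(1-b\tau_j)\quad\text{if }j\notin c.
$$

Thus the inputs in $c$ are uniform. The other inputs are uniform if $b=0$, and equal to $-1$ if $b=1$. Write $\mathbb E_c$ for expectation under $P_c$. For $j\in c$ we have $\mathbb E_c[s_j|Z_{<j}]=0$, so

$$
\mathbb E_c s_j=0,\qquad \mathbb E_c s_js_{j'}=0\qquad(j,j'\in c,\ j\ne j'). \tag{6}
$$

For a coin, let $W_j=\{-1,1\}$, with $1$ read as true. For a decision, let $W_j=\{-1,0,1\}$, with $\pm1$ read as true and $0$ as false. Put $d_j=\operatorname{dist}(s_j,W_j)$ and

$$
\psi_j(s_j):=\max_{w\in W_j}(2ws_j-w^2)=s_j^2-d_j^2.
$$

Let $c$ have variables $j_1<\dots<j_q$, and set $W_c=\prod_rW_{j_r}$. Let $f_c:W_c\to\{0,1\}$ indicate that $c$ is satisfied. The linear form $\ell(s)=\sum_{r=1}^q3^{r-1}s_{j_r}$ takes distinct integer values on $W_c$. Define

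$$
\Lambda:=9^q\big(1+\lceil8q/\alpha\rceil\big),
$$

$$
\Psi_c(s):=\max_{w\in W_c}\big[2\ell(w)\ell(s)-\ell(w)^2+f_c(w)\big]+\sum_{r=1}^q(\Lambda-9^{r-1})\,\psi_{j_r}(s_{j_r}).
$$

Each of these $q+1$ terms is a convex piecewise-linear function of one linear form. Such a function equals its leftmost affine piece plus one positive part for each kink. The leftmost pieces here have nonpositive constant terms. Therefore, with $m=3^q+2q$,

$$
\Psi_c(s)=\kappa_c+(\text{a linear form in }s_{j_1},\dots,s_{j_q})+\sum_{l=1}^m\big(a_{c,l}(s)\big)_+, \tag{7}
$$

where $\kappa_c\le0$ and $a_{c,l}(s)=a_{c,l,0}+\sum_{r=1}^qa_{c,l,r}s_{j_r}$. Some $a_{c,l}$ may vanish identically. There are finitely many types of constraint, so all coefficients come from a fixed finite set of rationals.

The *score* of a signal encoder on $c$ is

$$
S_c:=\mathbb E_c\Big[\Psi_c(s)-\Lambda\sum_{j\in c}s_j^2\Big]
=\kappa_c+\mathbb E_c\Big[\sum_l\big(a_{c,l}(s)\big)_+-\Lambda\sum_{j\in c}s_j^2\Big], \tag{8}
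$$

where the second equality uses (6).

**Lemma 2.** *Let $0<t\le\alpha/(16q)$ and $b\in\{0,1\}$.*

1. *If $\operatorname{val}=1$, some signal encoder has $s_j\in W_j$ almost surely for all $j$, and $S_c=1$ for all $c$.*
2. *If $\operatorname{val}\le1-\alpha$, every signal encoder has $\frac1M\sum_cS_c\le1-\frac34\alpha$.*

*Proof.* See Appendix C. ∎

### C. Small Representations

For a probability vector $\rho$ on the labels, put $k_x(\rho)=\prod_y\rho(y)^{p(y|x)/\gamma}\in[0,1]$. For a finitely supported law $\nu$ on such vectors, put

$$
\Phi(\nu):=H(Y)+\gamma\,\mathbb E\ln\int k_X(\rho)\,d\nu(\rho).
$$

**Lemma 3.** *For every source the following hold.*

1. *Both $G_{\rm inc}$ and $G_{\rm dist}$ are attained with $|\mathcal Z_i|\le|\mathcal X_i|$ for all $i$.*
2. *$G_{\rm joint}=\max_\nu\Phi(\nu)$. Whenever $\Phi(\nu)$ is finite, the encoder (3) has gain at least $\Phi(\nu)$.*
3. *For every $L\ge1$ there are $\rho_1,\dots,\rho_{L-1}$ with the following property. Give each of them weight $1$, give the uniform vector weight $K^{1/\gamma}$, and normalize to obtain $\hat\nu$. Then $\Phi(\hat\nu)\ge G_{\rm joint}-\gamma K^{1/\gamma}/L$.*

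*Proof.* See Appendix D. ∎

Parts 1 and 2 are standard arguments from [13] and [2], respectively. By part 1, Theorems 1 and 2 also hold when every $Z_i$ is required to be binary.

## Appendix B: Proof of Lemma 1

For fixed $z_{\le i}$, the probability

$$
p(x,z_{\le i})=\prod_jp(x_j)\prod_{j\le i}p(z_j|x_j,z_{<j})
$$

factorizes over the views. This proves the first assertion.

For independent views and a fixed tree, the chain rule along the tree shows that the leaf has entropy $\sum_i\Pr(X_i\text{ is read})H(X_i)$. Apply this identity both unconditionally and given $Z$. Let $E_i$ be the event that $T$ reads $X_i$, and let $H_i$ be the entropy of the random law $p(x_i|Z_{\le i})$. Since $T$ is independent of $(X,Z)$,

$$
I(Y;Z)=\sum_i\mathbb E\big[\mathbf 1_{E_i}\,(H(X_i)-H_i)\big].
$$

Whether a tree reaches a query to $X_i$ does not depend on $X_i$. So $E_i$ is determined by $T$ and the other views. Given $Z_{<i}$, these are independent of $(X_i,Z_i)$. Also $\mathbb E[H(X_i)-H_i\mid Z_{<i}]=R_i$. Hence the $i$th term equals $\mathbb E[\delta_iR_i]$. Subtracting $\gamma I(X;Z)=\gamma\sum_i\mathbb ER_i$ gives (4). ∎

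## Appendix C: Proof of Lemma 2

Put $F_c(s)=\max_{w\in W_c}[f_c(w)-(\ell(s)-\ell(w))^2]$. The first term of $\Psi_c$ equals $\ell(s)^2+F_c(s)$. By (6), $\mathbb E_c\ell(s)^2=\sum_r9^{r-1}\mathbb E_cs_{j_r}^2$. Therefore

$$
S_c=\mathbb E_c\Big[F_c(s)-\sum_{r=1}^q(\Lambda-9^{r-1})d_{j_r}^2\Big]. \tag{9}
$$

For every $w\in W_c$,

$$
F_c(w)=f_c(w),\qquad F_c(s)\le f_c(w)+2|\ell(s)-\ell(w)|. \tag{10}
$$

To check this, let $e=|\ell(s)-\ell(w)|$. If $e\ge1$, use $F_c\le1$. If $e<1$, each $w'\ne w$ contributes at most $1-(1-e)^2\le2e$ to the maximum, while $w$ contributes $f_c(w)-e^2$.

**Part 1.** Fix a strategy of value $1$. It satisfies all constraints for every outcome of the coins. Let $Z_j$ take values in $W_j$, and read the earlier variables from $Z_{<j}$. If $j$ is a coin, or a decision that the strategy sets to true, use $p(z|x,z_{<j})=(1+tzx)/2$ for $z=\pm1$. Otherwise set $Z_j=0$. Then $s_j=Z_j$, and every possible transcript is a play of the strategy. Equations (9) and (10) give $S_c=1$.

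**Part 2.** Let $w_j$ be a point of $W_j$ nearest to $s_j$, with a fixed rule for ties. Let $A_c$ be the event that $w$ satisfies $c$, and put $D_c=\sum_{j\in c}\mathbb E_cd_j$. By (9), (10) and the Cauchy–Schwarz inequality,

$$
S_c\le P_c(A_c)+3^qD_c-\frac{\Lambda-9^q}{q}D_c^2. \tag{11}
$$

We will also use $|\tau_j|\le t(1+d_j)\le t+d_j$.

*Removing the dependence on $c$.* Let $Q$ be the law whose $j$th transition is $\bar p_j(1-b\tau_j)$ for every $j$. Its density with respect to $P_c$ is $\prod_{j\in c}(1-b\tau_j)$, which is at least $1-\sum_{j\in c}|\tau_j|$. Hence

$$
P_c(A_c)\le Q(A_c)+qt+D_c. \tag{12}
$$

*Making the coins fair.* For a coin $j$, let $\beta_j=\mathbb E_Q[w_j|Z_{<j}]$. Since $\sum_{z_j}\bar p_js_j=0$,

$$
|\beta_j|=\Big|\sum_{z_j}\bar p_j\,(w_j-s_j-b\tau_jw_j)\Big|\le t+2\sum_{z_j}\bar p_jd_j.
$$

Suppose $j\in c$. The law of $Z_{<j}$ under $Q$ has density at most $2^{q-1}$ with respect to its law under $P_c$. The $j$th transition of $P_c$ is $\bar p_j$. It follows that

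$$
\mathbb E_Q|\beta_j|\le t+2^q\,\mathbb E_cd_j.
$$

Now generate $Z$ under $Q$. Whenever a coin $w_j$ has the sign of $\beta_j$, reverse it with probability $|\beta_j|/(1+|\beta_j|)$, using fresh randomness. The process $Z$ and the decisions are left unchanged. The corrected coin differs from $w_j$ with probability $\frac12\mathbb E_Q|\beta_j|$.

The corrected coin is fair given $Z_{<j}$ and all earlier corrections. It is therefore fair given the preceding variables of the corrected assignment. So that assignment satisfies an expected fraction at most $1-\alpha$ of the constraints. A union bound within each constraint gives

$$
\frac1M\sum_cQ(A_c)\le1-\alpha+\frac{qt}2+\frac{2^{q-1}}M\sum_cD_c. \tag{13}
$$

Combine (11)–(13), using $1+2^{q-1}\le3^q$:

$$
\begin{aligned}
\frac1M\sum_cS_c
&\le1-\alpha+2qt+\max_{D\ge0}\Big[2\cdot3^qD-\frac{\Lambda-9^q}qD^2\Big]\\
&=1-\alpha+2qt+\frac{q\,9^q}{\Lambda-9^q}.
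\end{aligned}
$$

Each of the last two terms is at most $\alpha/8$. ∎

## Appendix D: Proof of Lemma 3

**Part 1.** Take an incremental encoder and fix a history $z_{<i}$. Attach to each letter $z$ of $Z_i$ its posterior $\xi_z$ on $\mathcal X_i$ and the later encoders that follow it. The posterior $\xi_z$ determines the conditional law of $(Y,X_i,\dots,X_V)$.

With these objects fixed, the gain from step $i$ onward is affine in the weights $p(z)$. Any nonnegative weights satisfying

$$
\sum_zp(z)\xi_z=p_{X_i|z_{<i}}
$$

define a valid kernel. This linear program has $|\mathcal X_i|$ equality constraints, so some optimal solution has at most $|\mathcal X_i|$ positive weights. Apply this at every history, for $i=1,\dots,V$ in turn, and relabel the letters.

For a product encoder, hold the other encoders fixed. The same argument applies to $-H(Y|Z)+\gamma H(X|Z)$, which differs from $\Gamma$ by a constant. In both cases compactness gives attainment. Treating $X$ as one view shows that $G_{\rm joint}$ is attained too.

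**Part 2.** For a fixed encoder, nonnegativity of divergence gives

$$
\Gamma(Z)=H(Y)+\max_{(\nu_z),(\rho_z)}\mathbb E\Big[\ln\rho_Z(Y)-\gamma\ln\frac{p(Z|X)}{\nu_Z}\Big].
$$

For fixed $(\nu_z)$ and $(\rho_z)$, the expectation is maximized by (3), where it equals $\Phi(\nu)-H(Y)$. Exchange the two maximizations.

**Part 3.** Draw $\rho_0,\dots,\rho_{L-1}$ independently from an optimal $\nu$, and form $\hat\nu$ from $\rho_1,\dots,\rho_{L-1}$. Fix $x$ of positive probability. Put $\xi_i=k_x(\rho_i)\in[0,1]$ and $\Sigma=\sum_{i=1}^{L-1}\xi_i$. Independence and exchangeability give, with $0/0=0$,

$$
\mathbb E\xi_0\cdot\mathbb E\frac1{1+\Sigma}=\mathbb E\frac{\xi_0}{1+\Sigma}\le\mathbb E\frac{\xi_0}{\xi_0+\Sigma}\le\frac1L.
$$

By Jensen's inequality, $\mathbb E\ln(1+\Sigma)\ge\ln\big(L\int k_x\,d\nu\big)$. The uniform vector has $k_x=K^{-1/\gamma}$, so

$$
\int k_x\,d\hat\nu=\frac{1+\Sigma}{L-1+K^{1/\gamma}}. \tag{14}
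$$

Averaging over $x$ yields $\mathbb E\Phi(\hat\nu)\ge\Phi(\nu)-\gamma\ln(1+K^{1/\gamma}/L)$. Some draw does at least as well as the average. ∎

## Appendix E: Proof of Theorem 1

Membership in PSPACE is part 1 of Theorem 3. For hardness, take a game from Fact 1.

**Constants.** Put $\gamma'=\gamma-\gamma/(2q)$. Choose positive rationals $t\le\alpha/(16q)$ and $\lambda$ such that $g:=\lambda\ln2$ satisfies

$$
g\Lambda\le\frac{\gamma't^2}2,\qquad \gamma'\phi(t)\le g\Big(\Lambda+\frac\alpha{4q}\Big). \tag{15}
$$

By (5), this is possible for every sufficiently small $t$, with $\lambda=O(t^2)$. For $1\le r\le q$ and $x=\pm1$, define

$$
\pi_{c,l}(0)=\gamma+\lambda a_{c,l,0},\qquad
\pi_{c,l}(r,x)=\gamma+\lambda a_{c,l,0}+\frac{2q\lambda}{\gamma t}\,a_{c,l,r}\,x.
$$

As $t\to0$ these numbers tend to $\gamma$, uniformly over all types of constraint. Fix $t$ small enough that they lie in $[0,1]$. The constants $t,\lambda,g$ depend only on $\gamma$.

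**The source.** Let $C$ be a uniformly random constraint. The views, in order, are:

1. signals $X_1,\dots,X_n$, where the $X_j$ with $j\in C$ are independent uniform signs and the others equal $-1$;
2. the $\lceil\log_2M\rceil$ binary digits of $C$;
3. independent uniform bits $U_1,\dots,U_m$.

Given $C=c$, draw a tree as follows. Choose $r\in\{0,\dots,q\}$, giving probability $\gamma/(2q)$ to each nonzero value.

- If $r=0$, draw a subset of $\{1,\dots,m\}$ that contains each $l$ independently with probability $\pi_{c,l}(0)$. The tree reads the corresponding $U_l$.
- If $r\ge1$, draw two such subsets, one for each $x=\pm1$, with probabilities $\pi_{c,l}(r,x)$. The tree reads $X_{j_r}$, and then reads the $U_l$ in the subset for the observed sign.

The target $Y$ consists of $C$, the tree and the leaf. Given $C=c$, this is a tree source. Given $Y$, the views are therefore independent, and each is constant or uniform. There are $O(M)$ labels, and the source is computable in polynomial time.

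**The gain.** Since $C$ is a function of $Y$ and also of $X$,

$$
\Gamma(Z)=(1-\gamma)I(C;Z)+\frac1M\sum_c\Gamma_c, \tag{16}
$$

where $\Gamma_c=I(Y;Z|C=c)-\gamma I(X;Z|C=c)$.

The first $n$ kernels form a signal encoder. Given $C=c$, its transcript has law $P_c$ with $b=1$. Apply Lemma 1 conditionally on $C=c$. The constant views contribute nothing. A signal $j\in c$ is read with probability $\gamma/(2q)$ and has expected rate $\mathbb E_c\phi(\tau_j)$. Given the preceding transcript, $U_l$ is read with probability

$$
\gamma+\lambda a_{c,l,0}+\sum_{r=1}^q\frac\gamma{2q}\cdot\frac{2q\lambda}{\gamma t}\,a_{c,l,r}\tau_{j_r}=\gamma+\lambda a_{c,l}(s).
$$

Writing $R'_l\in[0,\ln2]$ for the conditional rate spent on $U_l$, we obtain

$$
\Gamma_c=\lambda\sum_l\mathbb E\big[R'_l\,a_{c,l}(s)\,\big|\,C=c\big]-\gamma'\sum_{j\in c}\mathbb E_c\phi(ts_j). \tag{17}
$$

Put $G_0=(1-\gamma)\ln M+g\big(1-\frac1M\sum_c\kappa_c\big)$.

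**The case $\operatorname{val}\le1-\alpha$.** By (5) and (15), $\gamma'\phi(ts_j)\ge g\Lambda s_j^2$. Equations (17) and (8) then give $\Gamma_c\le g(S_c-\kappa_c)$. By (16) and Lemma 2,

$$
G_{\rm inc}\le G_0-\tfrac34g\alpha.
$$

**The case $\operatorname{val}=1$.** Use the signal encoder from part 1 of Lemma 2. Next, send all digits of $C$. Finally, send $U_l$ exactly when $a_{C,l}(s)>0$, a condition determined by the preceding transcript.

Here $s_j\in\{0,\pm1\}$, so $\phi(ts_j)=s_j^2\phi(t)$. By (15) and (17), $\Gamma_c\ge g(1-\kappa_c-\alpha/4)$. Also $I(C;Z)=\ln M$. Hence

$$
G_{\rm inc}\ge G_0-\tfrac14g\alpha.
$$

The two cases are separated by the constant $g\alpha/2$.

**Amplification.** Take two independent sources $(X',Y')$ and $(X'',Y'')$. Use the target $(Y',Y'')$, and list the views of the first source before those of the second. For an incremental encoder $Z=(Z',Z'')$, the triple $(X',Y',Z')$ is independent of $(X'',Y'')$. Given $Z'$, the pair $(X',Y')$ is independent of $(X'',Y'',Z'')$. Thus

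$$
\Gamma(Z)=\big[I(Y';Z')-\gamma I(X';Z')\big]+\big[I(Y'';Z''|Z')-\gamma I(X'';Z''|Z')\big].
$$

For each value of $Z'$, the kernels of $Z''$ form an incremental encoder of the second source. So $G_{\rm inc}$ is at most the sum of the two optima, and separate optimal encoders attain that sum.

Consequently, $k$ independent copies multiply $G_{\rm inc}$ by $k$ and have $O(M)^k$ labels. Choose a constant $k$ with $kg\alpha/2\ge\Delta+1$. A suitable rational threshold is found by approximating $kG_0$. This proves the theorem.

For the remark after the theorem, repeat constraints if necessary to make $M$ large, and take $k=\lceil\ln M\rceil^{\lceil1/\eta\rceil}$. The reduction then takes quasi-polynomial time, and $\ln K=O(k^{1+\eta})$. Hence $(\ln K)^{1-\eta}=o(k)$, while the gap is $\Omega(k)$. ∎

## Appendix F: Proof of Theorem 2

Take a game from Fact 1, and let $\omega_j\le M$ be the number of constraints containing variable $j$. As in (7), write

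$$
\sum_c\Psi_c(s)+\Lambda\sum_j(M-\omega_j)\psi_j(s_j)=\kappa+(\text{a linear form})+\sum_{l=1}^N\big(a_l(s)\big)_+.
$$

Here $\kappa\le0$ and $M\le N\le mM+2n$. Each $a_l(s)=a_{l,0}+\sum_{j\ge1}a_{l,j}s_j$ involves at most $q$ variables.

We use $b=0$. All the laws $P_c$ then coincide, and every $s_j$ has mean zero. Every signal encoder therefore satisfies

$$
\mathbb E\Big[\sum_l\big(a_l(s)\big)_+-\Lambda M\sum_js_j^2\Big]
=\sum_cS_c-\kappa-\Lambda\sum_j(M-\omega_j)\,\mathbb Ed_j^2. \tag{18}
$$

**Parameters.** Let $B=O(nM)$ be an integer that is at least each of $n$, $N$, $|\kappa|$ and $\sum_l\sum_{j\ge0}|a_{l,j}|$. Put

$$
\varepsilon=\frac1{C_0B^2},\qquad t=\varepsilon^3.
$$

The integer $C_0$ depends only on $\gamma$ and is taken large enough for the estimates below. Choose a rational $\lambda$ such that $g:=\lambda h(\varepsilon)$ satisfies

$$
(\gamma-2\varepsilon)\frac{t^2}2\le g\Lambda M\le(\gamma-\varepsilon)\frac{t^2}2. \tag{19}
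$$

Since $h(\varepsilon)\ge\varepsilon$, we have $\lambda/t\le\varepsilon^2$. Since $|s_j|\le1/t$, it follows that $|\lambda a_l(s)|\le B\varepsilon^2$. Set

$$
v=g\big(M(1-\alpha/2)-\kappa\big),\qquad \mu=gM\alpha/4,
$$

so that $2\mu\le v\le2gB$. Choose a rational $\sigma$ with $|\sigma\ln2-v|\le\mu/4$. Then $0<\sigma\le4gB\le\varepsilon$. All these choices need only inverse-polynomial precision.

**The source.** The views are mutually independent. In order, they are a uniform sign $X_0$, uniform signs $X_1,\dots,X_n$, and bits $U_1,\dots,U_N$ with $\Pr(U_l=1)=\varepsilon$. The target is that of a tree source with the following trees.

1. With probability $\gamma-\varepsilon$, read $X_0$. If it is $+1$, read $U_N,U_{N-1},\dots,U_1$ in this order, stopping at the first $1$.
2. With probability $\varepsilon-\sigma$, read only $X_0$.
3. For each $l$ and each $j\ge1$ with $a_{l,j}\ne0$, with probability $2\lambda|a_{l,j}|/t$, read $X_j$. Then read $U_l$ if $X_j$ has the sign of $a_{l,j}$.
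4. For each $l$, read only $U_l$ with probability
$$
e_l=\gamma-(\gamma-\varepsilon)(1-\varepsilon)^{N-l}+\lambda a_{l,0}-\frac\lambda t\sum_{j\ge1}|a_{l,j}|.
$$
5. With the remaining probability, read nothing.

Because $B\varepsilon^2\le\varepsilon$, we have $0\le e_l\le(N+2)\varepsilon$. The trees of type 3 have total probability at most $2B\varepsilon^2\le\varepsilon$. Types 1–4 thus have total probability at most $\gamma+4B^2\varepsilon<1$, and the source is well defined. It has $V=1+n+N$ views and $O(N)$ labels.

**The gain.** Let $u=\Pr(X_0=+1|Z_0)$. In Lemma 1, the reading probability of $X_0$ is $\gamma-\sigma$, and that of each $X_j$ with $j\ge1$ lies in $[0,\varepsilon]$.

The tree of type 1 reads the bits $U_l$ in reverse order. Whether it reaches $U_l$ depends only on $X_0$ and on bits that have not yet been encoded. The conditional reading probability of $U_l$ is therefore exactly

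$$
\gamma+\lambda a_l(s)-(1-u)(\gamma-\varepsilon)(1-\varepsilon)^{N-l}. \tag{20}
$$

Let $J(z_0)$ be the conditional expectation, given $Z_0=z_0$, of the sum of all terms in (4) after the first. Then

$$
\Gamma(Z)=\mathbb E\big[J(Z_0)-\sigma(\ln2-h(u))\big]. \tag{21}
$$

If $u\le1-\varepsilon$, then (20) is at most $\gamma+B\varepsilon^2-\gamma\varepsilon/2<\gamma$. All later reading probabilities are then below $\gamma$, so $J\le0$.

In particular, the myopic update spends no rate on $X_0$, which leaves $u=1/2$. It then spends no rate on any later view, and its gain is $0$.

**The case $\operatorname{val}\le1-\alpha$.** Fix $z_0$. The next $n$ kernels form a signal encoder. By (5) and (19), signal $j$ contributes at most $-g\Lambda M\,\mathbb Es_j^2$ to $J(z_0)$. By (20), bit $U_l$ contributes at most $g\,\mathbb E(a_l(s))_+$. Equation (18) and Lemma 2 give

$$
J(z_0)\le g\big(M(1-\tfrac34\alpha)-\kappa\big)=v-\mu.
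$$

If $u>1-\varepsilon$, the bracket in (21) is consequently at most

$$
-\tfrac34\mu+4gB\,h(\varepsilon).
$$

This is negative for large $C_0$, because $Bh(\varepsilon)\le2B\sqrt\varepsilon=2/\sqrt{C_0}$ and $\mu\ge g\alpha/4$. If $u\le1-\varepsilon$, the bracket is nonpositive because $J\le0$. The constant encoder has gain $0$, so $G_{\rm inc}=0$.

**The case $\operatorname{val}=1$.** Put $\zeta=\alpha/(64B)$. When $X_0=+1$, output $Z_0=1$ with probability $2\zeta$. In all other cases output $Z_0=0$. Then $\Pr(Z_0=1)=\zeta$, and $u=1$ on this event. By (5),

$$
I(X_0;Z_0)=\zeta\ln2+(1-\zeta)\,\phi\Big(\frac\zeta{1-\zeta}\Big)\le\zeta\ln2+2\zeta^2.
$$

After $Z_0=0$, send nothing. After $Z_0=1$, use the signal encoder from part 1 of Lemma 2, and send $U_l$ exactly when $a_l(s)>0$.

By (5) and (19), a signal with $s_j^2=1$ costs at most $\gamma\phi(t)\le g\Lambda M+2\varepsilon t^2$. Also $t^2\le4g\Lambda M/\gamma$, so the total excess $2n\varepsilon t^2$ is at most $\mu$ for large $C_0$. Since every $d_j=0$, equation (18) gives

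$$
J(1)\ge g(M-\kappa)-\mu=v+\mu.
$$

Substituting in (21),

$$
G_{\rm inc}\ge\zeta(v+\mu)-\sigma(\zeta\ln2+2\zeta^2)\ge\zeta\big(\tfrac34\mu-8gB\zeta\big)\ge\frac{\zeta\mu}4.
$$

Finally, $\mu=\Omega(t^2)=\Omega(B^{-12})$ by (19), and $B=O(V^2)$. Hence $G_{\rm inc}\ge V^{-c_\gamma}$ for a constant $c_\gamma$. ∎

## Appendix G: Proofs of Theorem 3 and Corollary 1

**Rounding.** By Lemma 3, we may assume $|\mathcal Z_i|\le|\mathcal X_i|$ for incremental and product encoders. Round each row of each kernel to a probability vector whose entries are multiples of $2^{-d}$. The law of $(Y,X,Z)$ changes in total variation by at most $\eta=2^{-d}\sum_i|\mathcal X_i|$.

For $\eta\le1/2$, an entropy on an alphabet $\mathcal A$ then changes by at most $\eta\ln|\mathcal A|+h(\eta)$. Every alphabet involved has polynomially bounded logarithm. Thus a polynomial $d$ changes the gain by at most $\Delta/4$.

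**Part 1.** By conditional independence, the posterior of $Y$ at a history determines the conditional law of $Y$ and the remaining views. The best rounded continuation is found recursively. Enumerate the rounded kernels for the next view. For each one, add its conditional term in (1) to the average of the best continuations, and keep the maximum.

The recursion has depth $V$. Each level stores a kernel, a letter, a rational posterior of polynomial bit length, and two running values. Computing to accuracy $\Delta/(8V)$ at each level gives $G_{\rm inc}$ within $3\Delta/8$, using polynomial space.

**Part 3.** Apply parts 2 and 3 of Lemma 3 with $L=\lceil K^{1/\gamma}/\Delta\rceil$.

**Part 2, joint view.** Take $L=\lceil4K^{1/\gamma}/\Delta\rceil$, which is polynomial for fixed $\gamma$. The certificate lists the vectors $\rho_1,\dots,\rho_{L-1}$ of Lemma 3.

Each $\rho_i$ can be replaced by a rational probability vector $\rho_i'\ge(1-\Delta/8)\rho_i$ with denominator $8K/\Delta$. To do so, round the scaled entries up and distribute the remaining mass. This lowers $\Phi$ by at most $-\ln(1-\Delta/8)\le\Delta/4$. So some certificate has $\Phi(\hat\nu)\ge G_{\rm joint}-\Delta/2$. By Lemma 3, every certificate has $\Phi(\hat\nu)\le G_{\rm joint}$.

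The verifier samples $X$ and computes $p(y|X)$ by Bayes' rule. It then evaluates $\ln\int k_X\,d\hat\nu$, which lies in $[-\ln(L-1+K^{1/\gamma}),0]$ by (14). By Hoeffding's inequality, polynomially many samples estimate $\Phi(\hat\nu)$ within $\Delta/8$ with probability at least $2/3$. The verifier accepts if its estimate exceeds $\theta+\Delta/4$.

**Estimating the gain of a circuit.** Suppose a circuit describes an incremental encoder. Interpret any invalid output as a constant kernel. Sample a transcript, updating the posterior of $Y$ along it. At each step, compute

$$
I(Y;Z_i|Z_{<i}=z_{<i})-\gamma I(X_i;Z_i|Z_{<i}=z_{<i})
$$

from the posterior, the channel and the kernel. The sum of these terms has mean $\Gamma(Z)$ and absolute value at most $\sum_i\ln|\mathcal X_i|$. Hence the gain can be estimated to inverse-polynomial accuracy in randomized polynomial time.

**Part 2, distributed form.** The certificate consists of the $V$ rounded kernels of an optimal product encoder. Its gain is estimated as just described, and the same acceptance rule applies.

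**Corollary 1.** Under the hypothesis, use the circuit as a certificate for the $(\Delta+1)$-gap problem with binary views. In a yes-instance, some circuit of polynomial size has gain at least $\theta+1$. In a no-instance, every circuit has gain at most $\theta$. The estimator above separates the two cases. By Theorem 1, PSPACE is then contained in MA, and the reverse inclusion always holds. ∎

## References

[1] T.-H. Huang, A. El Gamal, and H. El Gamal, "On the multi-view information bottleneck representation," arXiv:2202.02684, 2022.

[2] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. 37th Allerton Conference*, 1999.

[3] T. A. Courtade and T. Weissman, "Multiterminal source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, vol. 60, no. 1, 2014.

[4] I. Estella Aguerri and A. Zaidi, "Distributed information bottleneck method for discrete and Gaussian sources," arXiv:1709.09082, 2017.

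[5] M. Vera, L. Rey Vega, and P. Piantanida, "Collaborative information bottleneck," arXiv:1604.01433, 2016.

[6] R. Bruno and U. Vaccaro, "The information bottleneck and the privacy funnel are NP-hard," arXiv:2610.22272, 2026.

[7] A. Krause and C. Guestrin, "Optimal value of information in graphical models," *J. Artif. Intell. Res.*, vol. 35, 2009.

[8] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Math. Oper. Res.*, vol. 12, no. 3, 1987.

[9] A. Condon, J. Feigenbaum, C. Lund, and P. Shor, "Random debaters and the hardness of approximating stochastic functions," *SIAM J. Comput.*, vol. 26, no. 2, 1997.

[10] C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc, "Online stochastic max-weight bipartite matching: Beyond prophet inequalities," in *Proc. ACM Conference on Economics and Computation*, 2021.

[11] C. Hirche and A. Winter, "An alphabet-size bound for the information bottleneck function," in *Proc. IEEE ISIT*, 2020.

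[12] J. Q. Li and A. R. Barron, "Mixture density estimation," in *Advances in Neural Information Processing Systems 12*, 1999.

[13] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 5, 1975.
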